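# Tight Bounds for Linear Embeddings of Manifolds at Small Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection preserves the distances of a smooth manifold within a factor $1\pm\epsilon$ in a dimension of order $\epsilon^{-2}$. Here the map is allowed to depend on the manifold. Consider closed $d$-manifolds of reach at least one and volume at most $V$, where $d$ and a large enough $V$ are fixed and the ambient dimension is unrestricted. As $\epsilon\to0$, the dimension needed in the worst case is shown to be $\Theta(\epsilon^{-2d/(d+6)})$ for linear maps, and $\epsilon^{-2d/(d+8)}$, up to a polylogarithmic factor, for arbitrary maps. The leading term of the linear upper bound depends on the manifold only through a covering form of its total absolute curvature.

## 1 Introduction

There are two standard ways to reduce the dimension of a dataset by a linear map. One can project onto a subspace fitted to the data, as the singular value decomposition does, or onto a random subspace, as in the Johnson-Lindenstrauss (JL) lemma [JL84]. When the dataset is a smooth manifold, the second method is well understood. The dimension it needs grows like $\epsilon^{-2}$ as the permitted distortion $\epsilon$ shrinks, and the shape of the manifold enters only through a logarithm.

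Clarkson [Cla08] proposed this dimension as a way to measure the complexity of a manifold, and bounded it as $\epsilon\to0$ using integral quantities such as the total absolute curvature. He also noted that these quantities appear only in a lower-order term. The leading term is mostly the price of choosing the map blindly, since a random map needs $\Omega(\epsilon^{-2})$ dimensions even for one pair of points in a space of high dimension [JW13].

This paper asks what is left when that price is removed. If the map may depend on the manifold, how fast must the dimension grow as $\epsilon\to0$, and does curvature then govern the leading term? The worst-case rate is found here for manifolds of given reach and volume. It turns out to be different for linear and for nonlinear maps.

Some definitions are needed to state the results. A *manifold* will mean a compact $C^\infty$ submanifold $\mathcal M$ of some $\mathbb R^m$, of dimension $d\ge1$ and without boundary. Its $d$-dimensional volume is $\mu_{\rm I}(\mathcal M)$. Its *reach* $\rho$ is the supremum of the distances within which every point has a unique nearest point on $\mathcal M$. Its scale-invariant *size* is
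$$V(\mathcal M):=\mu_{\rm I}(\mathcal M)/\rho^d .$$
Following [Cla08], a map $f$ *$\epsilon$-embeds* $\mathcal M$ if
$$(1-\epsilon)\|x-y\|\le\|f(x)-f(y)\|\le(1+\epsilon)\|x-y\|$$
for all $x,y\in\mathcal M$. A linear map *$\epsilon$-isometrizes* a set of vectors if it changes each of their lengths by a factor in $[1-\epsilon,1+\epsilon]$.

Random projection of manifolds was analyzed by Baraniuk and Wakin [BW09] in terms of reach and volume. Clarkson's refinement uses the total absolute curvature $\mu_{\rm III}$, the total root curvature $\mu_{\rm II}$, and a length $\tau$ below which chords are nearly parallel to tangent vectors.

**Theorem 1.1. (manifold JL, [Cla08])** *A connected orientable manifold is $\epsilon$-embedded with probability at least $1-\delta$ by a scaled random projection to dimension*
$$O\big(\epsilon^{-2}(d\log(1/\epsilon)+\log(1/\delta)+\log(\mu_{\rm II}/\tau^d+\mu_{\rm III}))\big)$$
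*as $\epsilon\to0$.*

Later analyses [EW15, Dir16, IST21b] led to the bound $O(\epsilon^{-2}\log(2+V(\mathcal M)))$ for fixed $d$. Iwen, Schmidt, and Tavakoli [IST21a] proved a lower bound for arbitrary maps that is logarithmic in the volume, but it stays bounded as $\epsilon\to0$.

For finite sets the best possible dimension is known, and linear maps attain it. The upper bound below is due to Jain.

**Theorem 1.2. (finite sets, [Jai26, LN17, AK17])** *For $\epsilon<1/2$, every $n$-point subset of $\mathbb R^m$ is $\epsilon$-embedded by a linear map to dimension $O(\min\{m,n,\epsilon^{-2}\log(2+\epsilon^2n)\})$. In the worst case this is optimal up to a constant factor, even for nonlinear maps.*

Linear maps fitted to the chords of a finite dataset have also been computed by semidefinite programming [HSYB15]. The method closest to the one here is that of Błasiok and Tsourakakis [BT16], who keep a fitted subspace and randomly project its orthogonal complement. For a manifold, balancing those two parts leads to the exponent $2d/(d+4)$. The results below show that this is not optimal.

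Let $k_{\rm lin}(V,\epsilon)$ be the least $k$ such that every $d$-manifold of size at most $V$, in any ambient dimension, is $\epsilon$-embedded by some linear map to $\mathbb R^k$. Define $k_{\rm any}(V,\epsilon)$ in the same way with arbitrary maps. Put
$$K_1:=\Big(\frac{V^4}{\epsilon^{2d}}\Big)^{1/(d+6)},\qquad K_2:=\Big(\frac{V^8}{\epsilon^{2d}}\Big)^{1/(d+8)} .$$
From here on, asymptotic constants depend only on $d$. A simple version of the main result is the following.

**Theorem 1.3.** *There is $V_0=V_0(d)$ such that for $V\ge V_0$ and $0<\epsilon\le V^{-1/2}$,*
$$k_{\rm lin}(V,\epsilon)=\Theta(K_1+K_2),$$
*while $k_{\rm any}(V,\epsilon)$ is $\Omega(K_2)$ and $O(K_2\log^8(1/\epsilon))$. If also $V\ge\log^{2d+2}(1/\epsilon)$, then $k_{\rm any}(V,\epsilon)=\Theta(K_2)$.*

For curves of fixed size, for example, the rate is $\epsilon^{-2/7}$ for linear maps and about $\epsilon^{-2/9}$ for arbitrary ones. So linear maps are polynomially worse in the worst case, in contrast with Theorem 1.2. The restriction on $\epsilon$ loses little: for $V^{-1/2}<\epsilon\le1/2$, Theorem 1.5 below gives $k_{\rm any}=\Omega(\epsilon^{-2})$, and random projection is optimal up to a factor $O(\log V)$.

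A more precise statement separates the role of curvature from that of size. Let $T_x$ be the tangent subspace at $x$, and let $\Pi_x$ be the orthogonal projection onto it. Measure the distance between two subspaces by the operator norm of the difference of their projections. Let $N(\theta)$ be the least number of tangent subspaces such that every tangent subspace is within $\theta$ of one of them, and define
$$A(\mathcal M):=\sup_{0<\theta\le1}\theta^dN(\theta).$$
This is the form in which total absolute curvature is used in [Cla08]. In the notation there, $A\le\mu_{\rm III}\sup_{\theta\le1}\psi_{\rm III}(\mathcal M,\theta)^d$. For a connected curve, $A$ is at most one plus the total curvature. Always $1\le A(\mathcal M)=O(V(\mathcal M))$.

**Theorem 1.4.** *There is $C_0=C_0(d)$ such that the following hold for every manifold $\mathcal M$ of size at most $V$, with $A:=A(\mathcal M)$.*

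*(a) If $k\ge C_0A$, some linear map to $\mathbb R^k$ $\epsilon$-isometrizes all tangent vectors of $\mathcal M$, where*
$$\epsilon=O\Big(\frac1{\sqrt k}\Big(\frac{A^2}{k^3}\Big)^{1/d}\Big).$$

*(b) If $k\ge C_0V$, some linear map to $\mathbb R^k$ $\epsilon$-embeds $\mathcal M$, where*
$$\epsilon=O\Big(\frac1{\sqrt k}\Big(\frac{A^2}{k^3}+\frac{V^2}{k^{13/4}}+\frac{V^4}{k^4}\Big)^{1/d}\Big).$$

*(c) If $k\ge C_0V$, some $C^1$ map to $\mathbb R^k$ $\epsilon$-embeds $\mathcal M$, where*
$$\epsilon=O\Big(\frac1{\sqrt k}\Big(\frac{V^4+V^2\log^{4d+4}k}{k^4}\Big)^{1/d}\Big).$$

By (b), once $\epsilon$ is below a threshold depending only on $d$ and $V$, a linear map to dimension
$$O\big(A^{4/(d+6)}\epsilon^{-2d/(d+6)}\big)$$
suffices. Curvature thus appears in the leading term, and reach and volume only in lower-order terms. Part (a) preserves the lengths of all paths on $\mathcal M$, and involves neither reach nor volume.

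**Theorem 1.5.** *Let $V\ge V_0(d)$ and $k\ge1$, and put $\sigma:=\min\{1,V/k\}$. There are $d$-dimensional tori $\mathcal M_1$ and $\mathcal M_2$ of size at most $V$ such that:*

*(a) every map to $\mathbb R^k$ that $\epsilon$-embeds $\mathcal M_1$ has $\epsilon=\Omega(k^{-1/2}\sigma^{4/d})$;*

*(b) every linear map to $\mathbb R^k$ that $\epsilon$-isometrizes the tangent vectors of $\mathcal M_2$ has $\epsilon=\Omega(k^{-1/2}(\sigma^2/k)^{1/d})$.*

Since $A=O(V)$, part (b) also shows that Theorem 1.4(a) is sharp in the worst case. The two manifolds and their ambient dimensions depend on $k$. This cannot be avoided, because a fixed manifold in $\mathbb R^m$ needs at most $m$ dimensions.

Here is an outline of the upper bounds, ignoring logarithms. Half of the $k$ coordinates store a subspace containing the tangent flats at a net of spacing $h_0\approx(V/k)^{1/d}$. What remains of a unit chord is a sum of pieces, one for each scale below $h_0$, and the piece at a given scale has length at most about that scale (Section 2). A map of rank $k/2$ can preserve order $k^2$ chosen inner products exactly, and others to within about $k^{-1/2}$ (Section 3).

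The exact inner products are spent on pairs of pieces that lie close together on $\mathcal M$, down to the scale $h\approx(V/k^2)^{1/d}$. The main error left is between the pieces at scales $h_0$ and $h$, and is about $h_0h/\sqrt k$. A nonlinear map can cancel this error by shifting the fine pieces along the tangent space. That leaves $h^2/\sqrt k$, together with $h_0^4/\sqrt k$ from long chords (Section 4). The lower bounds are in Section 5.

### 1.1 Conventions

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices and derivatives, and $\|\cdot\|_F$ is the Frobenius norm. No constant depends on $m$. An *$h$-net* of $\mathcal M$ is a maximal subset whose points are at Euclidean distance at least $h$ from each other. For a linear map $\mathbf P$, the *error form* is
$$G(u,v):=\langle\mathbf Pu,\mathbf Pv\rangle-\langle u,v\rangle .$$
If $u$ is a unit vector and $|G(u,u)|\le\epsilon$, then $\mathbf P$ $\epsilon$-isometrizes $u$. For $\epsilon\le1$ the converse holds with $|G(u,u)|\le3\epsilon$.

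## 2 Covers by Tangent Flats

In this section and in Section 4, $\mathcal M$ is scaled to have reach one, so that its volume is at most $V$.

### 2.1 Reach and Net Sizes

Federer [Fed59, Theorem 4.18] showed that a manifold has reach at least $\rho$ if and only if
$$\|(I-\Pi_y)(x-y)\|\le\|x-y\|^2/2\rho\quad\text{for all }x,y\in\mathcal M. \tag{1}$$
The following consequences of positive reach are standard.

**Lemma 2.1.** *Let $p,x,y\in\mathcal M$.*

*(a) $\|\Pi_x-\Pi_y\|\le\|x-y\|$, and*
$$\|(I-\Pi_p)(x-y)\|\le(\|y-p\|+\|x-y\|/2)\,\|x-y\| .$$

*(b) If $\|x-y\|\le1/2$, then $x$ and $y$ are joined by a geodesic of length at most $2\|x-y\|$, whose unit tangent is a 1-Lipschitz function of arc length.*

*(c) For $h\le s\le1/4$, an $h$-net has $O(V/h^d)$ points, and $O((s/h)^d)$ of them are within distance $s$ of $p$.*

*(d) $1\le A(\mathcal M)=O(V)$.*

*Proof.* The largest angle $\vartheta$ between $T_x$ and $T_y$ satisfies $\sin(\vartheta/2)\le\|x-y\|/2$ [BLW19], and $\|\Pi_x-\Pi_y\|=\sin\vartheta$. This gives the first part of (a). The second follows from the first and (1), on writing $I-\Pi_p=(I-\Pi_y)+(\Pi_y-\Pi_p)$. Part (b) follows from [NSW08, Propositions 6.1 and 6.3].

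A ball of radius $h/2$ centered on $\mathcal M$ meets $\mathcal M$ in volume $\Omega(h^d)$ [NSW08, Lemma 5.3], which gives the first count in (c). By (a), $\Pi_p$ shrinks distances between points of $\mathcal M$ within $1/4$ of $p$ by at most a factor of two, so the second count follows by packing in $T_p$. Part (d) follows from (a) and (c). $\square$

### 2.2 A Multiscale Expansion

The tangent flats at an $h$-net approximate $\mathcal M$ to within $O(h^2)$; such covers are used for long chords in [Cla08]. The next lemma takes differences between the approximations at consecutive scales, as in the geometric multiresolution analysis of Allard, Chen, and Maggioni [ACM12], with a smooth partition of unity.

Fix $h_0\le1/100$, put $h_j:=2^{-j}h_0$, and let $N_j$ be an $h_j$-net of $\mathcal M$.

**Lemma 2.2.** *There are a subspace $F_0$ of dimension $O(V/h_0^d)$, a smooth map $f_0:\mathbb R^m\to F_0$, and a countable set of indices $\alpha$, as follows. Each $\alpha$ has a level $j=j(\alpha)\ge0$, a center $p_\alpha\in N_j$, a unit vector $e_\alpha$, and a smooth function $g_\alpha:\mathbb R^m\to\mathbb R$.*

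*(i) Each point of $N_j$ is the center of $O(1)$ indices of level $j$.*

*(ii) $g_\alpha$ vanishes outside the ball of radius $2h_j$ about $p_\alpha$, and $\|D^ig_\alpha\|=O(h_j^{2-i})$ on $\mathbb R^m$ for $i=0,1,2$.*

*(iii) For $x\in\mathcal M$, $\;x=f_0(x)+\sum_\alpha g_\alpha(x)e_\alpha$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is one on $(-\infty,1]$ and zero on $[4,\infty)$. Order $N_j$, and for $p\in N_j$ define
$$\chi_{j,p}(x):=\chi(\|x-p\|^2/h_j^2),\qquad \phi_{j,p}:=\chi_{j,p}\prod_{p'<p}(1-\chi_{j,p'}).$$
On $\mathcal M$ we have $\sum_p\phi_{j,p}=1$. By Lemma 2.1(c), each point of $\mathbb R^m$ is within $2h_j$ of $O(1)$ points of $N_j$. Hence $\|D^i\phi_{j,p}\|=O(h_j^{-i})$ for $i\le2$.

Let $\pi_p(x):=p+\Pi_p(x-p)$ and $f_j:=\sum_{p\in N_j}\phi_{j,p}\pi_p$. Let $F_0$ be spanned by the points of $N_0$ and their tangent subspaces. By (1), $\|x-f_j(x)\|\le2h_j^2$ on $\mathcal M$. So $x=f_0(x)+\sum_j(f_{j+1}-f_j)(x)$ there, and
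$$f_{j+1}-f_j=\sum_{p\in N_j,\ q\in N_{j+1}}\phi_{j,p}\,\phi_{j+1,q}\,(\pi_q-\pi_p)\quad\text{on }\mathcal M .$$
Only pairs with $\|p-q\|\le3h_j$ contribute, and each $p$ is in $O(1)$ such pairs. For these,
$$\pi_q(x)-\pi_p(x)=(I-\Pi_p)(q-p)+(\Pi_q-\Pi_p)(x-q).$$
This affine map has derivative of norm $O(h_j)$, and values of norm $O(h_j^2)$ on the support of $\phi_{j+1,q}$. Its values lie in the subspace $T_p+T_q+\mathbb R(q-p)$, of dimension at most $2d+1$. For each vector $e$ in an orthonormal basis of that subspace, create an index of level $j$ with center $p$, vector $e$, and function $\phi_{j,p}\phi_{j+1,q}\langle\pi_q-\pi_p,e\rangle$. $\square$

A *unit chord of span $r$* is a vector $u=(x-y)/r$, where $x,y\in\mathcal M$ and $r=\|x-y\|>0$. It is always considered together with its endpoints. Define coefficients for such a chord, and for a tangent vector $v\in T_x$, by
$$c_\alpha(u):=\frac{g_\alpha(x)-g_\alpha(y)}{r}=\int_0^1Dg_\alpha(y+t(x-y))\,u\,dt,\qquad c_\alpha(v):=Dg_\alpha(x)\,v .$$
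A unit tangent vector at $x$ will be regarded as a unit chord of span zero, with both endpoints at $x$.

The series in (iii) converges uniformly together with its first derivative. So for every unit chord $u$ of span $r\ge0$,
$$u-\sum_\alpha c_\alpha(u)e_\alpha\in F_0,\qquad |c_\alpha(u)|=O\Big(\frac{h_j^2}{\max\{r,h_j\}}\Big)\ \text{ for } j=j(\alpha). \tag{2}$$
The coefficient $c_\alpha(u)$ vanishes unless $p_\alpha$ is within $2h_j$ of an endpoint. In particular, only $O(1)$ coefficients of each level are nonzero.

## 3 Rank Reduction with Priorities

This section gives a form of the JL lemma for an infinite list of vectors. The first $\Omega(k^2)$ lengths are kept exactly, and the error for later ones grows slowly with their position in the list.

The scheme is Jain's [Jai26]: find a symmetric contraction $Z$ with many eigenvalues $-1$ and small prescribed quadratic forms, apply $(I+Z)^{1/2}$, and repeat. The dimension count goes back to Barvinok and Pataki [Bar95, Pat98], and unequal tolerances are familiar from partial coloring [LM15]. Jain constructs $Z$ by a random walk, with one tolerance for all vectors. The proof below instead maximizes an exponential potential, a device from discrepancy theory (see, for example, [LRR17]).

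**Lemma 3.1.** *Let $n\ge20$ and $b_1,b_2,\ldots\in\mathbb R^n$. There is a linear map $R$ of rank at most $3n/4$ such that $\|Rb_\nu\|=\|b_\nu\|$ for $\nu\le n^2/100$, and for larger $\nu$,*
$$\big|\,\|Rb_\nu\|^2-\|b_\nu\|^2\big|\le\frac{10}{\sqrt n}\ln\Big(\frac{200\nu}{n^2}\Big)\|b_\nu\|^2 .$$

*Proof.* We may assume that the $b_\nu$ are unit vectors. Put $D:=\lfloor n^2/100\rfloor\ge n^2/200$ and $\lambda:=\sqrt n/5$. Let $t_\nu:=0$ for $\nu\le D$, and for $\nu>D$ let
$$t_\nu:=\frac2\lambda\ln\frac{200\nu}{n^2},\qquad w_\nu:=\frac{nD}{\nu^2}.$$
Then $\sum_{\nu>D}w_\nu\le n$ and $w_\nu\cosh(\lambda t_\nu)\ge100/n$.

For a symmetric matrix $Z$, write $z_\nu(Z):=b_\nu^TZb_\nu$ and
$$S(Z):=\sum_{\nu>D}w_\nu\cosh(\lambda z_\nu(Z)).$$
This series converges locally uniformly with all its derivatives. Let $Z$ maximize $\|Z\|_F^2-S(Z)$ over the compact set
$$\mathcal K:=\{Z=Z^T \;:\; \|Z\|\le1,\ |z_\nu(Z)|\le t_\nu\text{ for all }\nu\}.$$
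Comparison with the zero matrix gives $S(Z)\le\|Z\|_F^2+S(0)\le2n$. Call $\nu$ *tight* if $|z_\nu(Z)|=t_\nu$. Each tight $\nu>D$ contributes at least $100/n$ to $S(Z)$, so at most $D+n^2/50\le3n^2/100$ indices are tight.

Let $U$ be spanned by the eigenvectors of $Z$ with eigenvalues in $(-1,1)$. Let $\mathcal Y$ be the space of symmetric $Y$ with range in $U$ and with $z_\nu(Y)=0$ for all tight $\nu$. Only finitely many $t_\nu$ are less than one, and the remaining constraints follow from the norm bound. Therefore $Z\pm\eta Y\in\mathcal K$ for each $Y\in\mathcal Y$ and all small $\eta$. The second derivative of the objective in direction $Y$ is then nonpositive:
$$2\|Y\|_F^2\le\lambda^2\sum_{\nu>D}w_\nu\cosh(\lambda z_\nu(Z))\,z_\nu(Y)^2 .$$
Sum this over an orthonormal basis of $\mathcal Y$. By Bessel's inequality $\sum_Yz_\nu(Y)^2\le\|b_\nu b_\nu^T\|_F^2=1$, so
$$\dim\mathcal Y\le\lambda^2S(Z)/2\le4n^2/100 .$$
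Adding the number of tight indices gives $(\dim U)^2/2\le7n^2/100$, and so $\dim U<n/2$.

At least $n/2$ eigenvalues of $Z$ are therefore $\pm1$. Replacing $Z$ by $-Z$ if necessary, at least $n/4$ are $-1$. Take $R:=(I+Z)^{1/2}$, for which $\|Rb_\nu\|^2=1+z_\nu(Z)$. $\square$

**Lemma 3.2.** *Let $k\ge40$, $K\ge1$, and let $F\subset\mathbb R^m$ be a subspace of dimension at most $k/2$. Suppose two collections of pairs of unit vectors are given:*

- *at most $k^2/1600$ pairs, called exact;*
- *countably many pairs, each with a grade $t>0$, such that for every $s>0$ at most $Ksk^2$ of them have grade at most $s$.*

*Then there is a linear $\mathbf P:\mathbb R^m\to\mathbb R^k$ whose error form satisfies:*

*(i) $G(u,v)=0$ whenever $u\in F$;*

*(ii) $G(a,b)=0$ for each exact pair, and for each pair of grade at most $1/(1600K)$;*

*(iii) $|G(a,b)|\le C_K\,k^{-1/2}(2+t)^{110/\sqrt k}\ln(2+t)$ for each pair of grade $t$, where $C_K$ depends only on $K$.*

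*Proof.* List the exact pairs first, and then the others in order of grade. Let $Q$ be the projection onto $F^\perp$, and replace each pair $(a,b)$ by the two vectors $Q(a\pm b)$. Put $k':=\lceil k/2\rceil$. The vectors from a pair of grade $t$ have positions $\nu$ with
$$200\nu/k'^2\le1+1600Kt,$$
and the same holds for exact pairs with $t=0$.

Starting from $F^\perp$, apply Lemma 3.1 to the current images of these vectors and pass to the range. Repeat as long as the dimension exceeds $k'$. The dimensions $n_i$ at which the lemma is applied satisfy $n_{i+1}\le3n_i/4$, so $\sum_in_i^{-1/2}\le7.5/\sqrt{k'}$.

If $t\le1/(1600K)$, then $\nu\le k'^2/100$, and the length of the vector never changes. Otherwise its squared length is multiplied by factors $1+\delta_i$, where
$$\sum_i|\delta_i|\le\Delta:=110\,k^{-1/2}\ln(1+1600Kt).$$
The product of these factors differs from one by at most $e^\Delta-1\le\Delta e^\Delta$.

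Let $\mathbf P$ be the direct sum of the identity on $F$ and the composite map on $F^\perp$. Then (i) is immediate, and (ii) and (iii) follow by polarization. $\square$

## 4 Manifolds

This section proves Theorem 1.4. One linear map is constructed, and its error is bounded separately for tangent vectors, long chords, very short chords, and the chords in between. By Lemma 2.1(d), taking $C_0$ large ensures that $k$ exceeds any given constant depending on $d$.

### 4.1 The Map

Three families of pairs will be given to Lemma 3.2.

**Pairs from tangent subspaces.** Put $\theta_0:=(4dA/k)^{1/d}\le1$ and $\theta_j:=2^{-j}\theta_0$. Let $\mathcal T_j$ be a set of at most $A/\theta_j^d=2^{jd}k/4d$ tangent subspaces such that every tangent subspace is within $\theta_j$ of one of them. The members of $\mathcal T_0$ span a subspace $F_1$ of dimension at most $k/4$.

For $j\ge1$, give each $T\in\mathcal T_j$ a *parent* in $\mathcal T_{j-1}$ at distance at most $\theta_{j-1}$. Let $E_j(T)$ be the sum of $T$ and its parent, and fix an orthonormal basis of it. For $1\le i\le j$ and $T\in\mathcal T_j$, let $T'\in\mathcal T_i$ be the ancestor of $T$, with $T'=T$ when $i=j$. Include every pair consisting of a basis vector of $E_i(T')$ and one of $E_j(T)$, with grade
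$$t_{ij}:=i^22^{jd}/k .$$
For fixed $i$, the number of these pairs with grade at most $s$ is bounded by a geometric sum over $j$, and is $O(sk^2/i^2)$. Over all $i$ it is $O(sk^2)$.

**All pairs from the expansion.** Apply Lemma 2.2 with $h_0:=(C_1V/k)^{1/d}$, where $C_1=C_1(d)$ is chosen so that $\dim F_0\le k/4$. For large $C_0$ we have $h_0\le1/100$. There are $O(k2^{jd})$ indices of level $j$. For all $\alpha$ and $\beta$, of levels $i$ and $j$, include $(e_\alpha,e_\beta)$ with grade $2^{(d+1)(i+j)}$. There are $O((n+1)2^{dn}k^2)$ pairs with $i+j=n$, so again $O(sk^2)$ pairs have grade at most $s$.

**Nearby pairs from the expansion.** Put $L:=\log_2k$. Let $J$ be the largest integer with $2^{Jd}\le c_2k/L^2$, for a small constant $c_2=c_2(d)$, and put $h:=h_J$. Then $0\le J\le L$ and
$$h_0=\Theta\big((V/k)^{1/d}\big),\qquad h=\Theta\big((VL^2/k^2)^{1/d}\big). \tag{3}$$
For $\alpha$ and $\beta$ of levels $i\le j<J$, declare $(e_\alpha,e_\beta)$ exact if
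$$\|p_\alpha-p_\beta\|\le\min\{1/4,\ 5h_ih_j/h\}. \tag{4}$$
For given $i$ and $j$ there are $O(V/h_j^d)$ choices of $\beta$, and by Lemma 2.1(c) each has $O((h_j/h)^d)$ partners $\alpha$. The number of exact pairs is thus $O(L^2V/h^d)=O(c_2k^2)$. Choose $c_2$ so that this is at most $k^2/1600$.

Let $\mathbf P$ be the map of Lemma 3.2 for these three families and $F:=F_0+F_1$. For Theorem 1.4(a), only the first family and $F:=F_1$ are used.

### 4.2 Tangent Vectors

**Lemma 4.1.** *Every unit tangent vector $v$ has $|G(v,v)|=O(k^{-1/2}(A^2/k^3)^{1/d})$.*

*Proof.* Let $v\in T_x$, and choose $T^n\in\mathcal T_n$ within $\theta_n$ of $T_x$. Let $T^0,\ldots,T^n$ be its line of ancestors, with projections $\Pi^0,\ldots,\Pi^n$. Then
$$v_n:=\Pi^nv=\Pi^0v+\sum_{j=1}^n(\Pi^j-\Pi^{j-1})v .$$
The first term is in $F_1$. The $j$'th summand is in $E_j(T^j)$, which has dimension at most $2d$, and it has norm at most $\theta_{j-1}$.

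For large $k$, Lemma 3.2 says that a pair of grade $t$ has error zero if $t\le c$, and error $O(k^{-1/2}t^{1/(2d)})$ otherwise, where $c=c(d)>0$. Expanding in the chosen bases, and using $2^{-j}=(i^2/(kt_{ij}))^{1/d}$,
$$|G(v_n,v_n)|=O\Big(\frac{\theta_0^2}{\sqrt k}\sum_{i\le j:\ t_{ij}>c}2^{-i-j}\,t_{ij}^{1/(2d)}\Big)
=O\Big(\frac{\theta_0^2}{k^{1/2+1/d}}\sum_{i\ge1}2^{-i}i^{2/d}\sum_{j:\ t_{ij}>c}t_{ij}^{-1/(2d)}\Big).$$
The inner sum is geometric and is $O(1)$ for each $i$, so the double sum is $O(1)$. Let $n\to\infty$, so that $v_n\to v$, and substitute the value of $\theta_0$. $\square$

This proves Theorem 1.4(a).

### 4.3 Long Chords

The second family gives a general bound for $G$. Put $\kappa_j:=(1+j)2^{j/L}$. For large $k$ we have $110(d+1)/\sqrt k\le1/L$, so Lemma 3.2(iii) gives
$$|G(e_\alpha,e_\beta)|=O(k^{-1/2}\kappa_{j(\alpha)}\kappa_{j(\beta)}).$$
Define
$$[w]:=\inf\Big\{\sum_\alpha\kappa_{j(\alpha)}|c_\alpha| \;:\; w-\sum_\alpha c_\alpha e_\alpha\in F\Big\}.$$
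By bilinearity and Lemma 3.2(i), whenever $[w]$ and $[w']$ are finite,
$$|G(w,w')|=O(k^{-1/2}[w][w']). \tag{5}$$
The weights satisfy
$$\sum_{j\ge0}\kappa_jh_j=O(h_0),\qquad \kappa_j=O(L)\ \text{ for } j\le J,\qquad \sum_{j\ge J}\kappa_jh_j=O(Lh), \tag{6}$$
where the last estimate uses $\kappa_{J+i}\le\kappa_J\kappa_i$. By (2) and (6), a unit chord $u$ of span $r\ge0$ has
$$[u]=O(h_0^2/\max\{r,h_0\}). \tag{7}$$
Combining (5) and (7) settles the long chords.

**Lemma 4.2.** *A unit chord $u$ of span greater than $1/8$ has $|G(u,u)|=O(k^{-1/2}h_0^4)$.*

### 4.4 Very Short Chords

A short chord is an average of tangent vectors that are close to each other. The next lemma shows that they are also close in the sense of $[\,\cdot\,]$.

**Lemma 4.3.** *Let $s\ge h$ and $p\in\mathcal M$. Let $u$ be a unit chord, possibly of span zero, whose endpoints are within $s$ of $p$. If $v\in T_p$ has $\|v\|\le1$ and $\|u-v\|\le2s$, then $[u-v]=O(L^2s)$.*

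*Proof.* Represent $u-v$ by the coefficients $c_\alpha(u)-c_\alpha(v)$, of which $O(1)$ at each level are nonzero. At level $j$ they are $O(h_j)$. With $x$ and $y$ the endpoints of $u$, they also equal
$$\int_0^1\big(Dg_\alpha(y+t(x-y))-Dg_\alpha(p)\big)u\,dt+Dg_\alpha(p)(u-v),$$
which is $O(s)$ because $\|D^2g_\alpha\|=O(1)$. Use the bound $O(s)$ for $j<J$ and the bound $O(h_j)$ for $j\ge J$, and apply (6). $\square$

Put $r_0:=(h_0h^2)^{1/3}$, so that $h\le r_0\le h_0$.

**Lemma 4.4.** *A unit chord $u$ of span $0<r\le r_0$ has*
$$|G(u,u)|=O\big(k^{-1/2}((A^2/k^3)^{1/d}+L^4r_0^2)\big).$$

*Proof.* Join the endpoints by the geodesic of Lemma 2.1(b), of length $\ell\le2r$. Let $v$ and $v'$ be its unit tangents at two independent points, each uniform with respect to arc length. Then $u=(\ell/r)\,\mathbb Ev$, and
$$G(\mathbb Ev,\mathbb Ev)=\mathbb E\,G(v,v)-\tfrac12\,\mathbb E\,G(v-v',v-v').$$
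Lemma 4.1 bounds the first term. Lemma 4.3 with $s=2r_0$ gives $[v-v']=O(L^2r_0)$, so (5) bounds the second. $\square$

### 4.5 The Remaining Chords, and the Linear Bound

Split the expansion of a unit chord $u$ of span $r$ into coarse and fine parts,
$$u_c:=\sum_{j(\alpha)<J}c_\alpha(u)e_\alpha,\qquad u_f:=\sum_{j(\alpha)\ge J}c_\alpha(u)e_\alpha .$$
By (2) and (6),
$$[u_f]\le\sum_{j(\alpha)\ge J}\kappa_{j(\alpha)}|c_\alpha(u)|=O\big(Lh^2/\max\{r,h\}\big). \tag{8}$$

**Lemma 4.5.** *A unit chord $u$ of span $0<r\le1/8$ has*
$$G(u,u)=2G(u,u_f)+O(k^{-1/2}L^4h^2).$$

*Proof.* Since $u-u_c-u_f\in F$,
$$G(u,u)=2G(u,u_f)+G(u_c,u_c)-G(u_f,u_f).$$
By (5) and (8), the last term is $O(k^{-1/2}L^2h^2)$.

The term $G(u_c,u_c)$ is a sum of $O(L^2)$ products $c_\alpha(u)c_\beta(u)G(e_\alpha,e_\beta)$ with nonzero coefficients. Consider one, with levels $i\le j<J$. Its centers satisfy $\|p_\alpha-p_\beta\|\le r+4h_i<1/4$.

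If $r\le h_ih_j/h$, then (4) holds, because $h_j\ge h$, and the product is zero. If $r>h_ih_j/h$, then (2) gives
$$|c_\alpha(u)c_\beta(u)|=O(h_i^2h_j^2/r^2)=O(h^2),$$
while $|G(e_\alpha,e_\beta)|=O(k^{-1/2}L^2)$. Summing over the products completes the proof. $\square$

*Proof of Theorem 1.4(b).* For a chord of span $r_0\le r\le1/8$, estimates (5), (7), and (8) give
$$|G(u,u_f)|=O(k^{-1/2}Lh_0h^2/r_0)=O(k^{-1/2}Lr_0^2).$$
So $|G(u,u)|=O(k^{-1/2}L^4r_0^2)$ by Lemma 4.5. Together with Lemmas 4.2 and 4.4, this shows that every unit chord has
$$|G(u,u)|=O\big(k^{-1/2}((A^2/k^3)^{1/d}+L^4r_0^2+h_0^4)\big).$$
By (3), $r_0^2=\Theta((V^2L^{8/3}/k^{10/3})^{1/d})$. Since $10/3>13/4$, we have $L^4r_0^2=O((V^2/k^{13/4})^{1/d})$, and the claim follows. $\square$

### 4.6 A Nonlinear Correction

Lemma 4.5 shows that $2G(u,u_f)$ is the only large error for chords of span at most $1/8$. It can be nearly cancelled, because a chord that involves a fine index $\beta$ makes an angle of order at most $r+h$ with the tangent subspace at $p_\beta$. The correction depends on the center $p_\beta$ as well as on the vector $e_\beta$, which is what makes it nonlinear.

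*Proof of Theorem 1.4(c).* By (5) and (7), for large $k$ every unit chord and unit tangent vector has $1/2\le\|\mathbf Pu\|\le2$. So for each $\beta$ of level $j\ge J$ there is a unique $\xi_\beta\in\mathbf PT_{p_\beta}$ such that the linear functional
$$\Lambda_\beta(w):=G(e_\beta,w)+\langle\xi_\beta,\mathbf Pw\rangle$$
vanishes on $T_{p_\beta}$. By (5) and (7) again, $\|\xi_\beta\|=O(k^{-1/2}\kappa_j)$. Define
$$f(x):=\mathbf Px+\sum_{j(\beta)\ge J}g_\beta(x)\,\xi_\beta .$$
By (6), the series converges in $C^1$.

For a unit chord $u=(x-y)/r$ we have $(f(x)-f(y))/r=\mathbf Pu+\xi$, where $\xi:=\sum_{j(\beta)\ge J} c_\beta(u)\xi_\beta$. By (8), $\|\xi\|=O(k^{-1/2}Lh^2/\max\{r,h\})$. The quantity to be bounded is
$$\|\mathbf Pu+\xi\|^2-1=G(u,u)+2\langle\mathbf Pu,\xi\rangle+\|\xi\|^2. \tag{9}$$
If $r>1/8$, this is $O(k^{-1/2}(h_0^4+Lh^2))$ by Lemma 4.2.

If $r\le1/8$, then by Lemma 4.5 the quantity (9) equals
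$$2\sum_{j(\beta)\ge J}c_\beta(u)\Lambda_\beta(u)+O(k^{-1/2}L^4h^2).$$
Suppose $c_\beta(u)\ne0$. Then $x$ and $y$ are within $s:=3\max\{r,h\}$ of $p_\beta$. Put $w:=u-\Pi_{p_\beta}u$. Lemma 2.1(a) gives $\|w\|\le2s$, and so Lemma 4.3 gives $[w]=O(L^2s)$. By (5),
$$\|\mathbf Pw\|^2\le4s^2+O(k^{-1/2}L^4s^2)=O(s^2).$$
Since $\Lambda_\beta$ vanishes on $T_{p_\beta}$,
$$|\Lambda_\beta(u)|=|\Lambda_\beta(w)|=O(k^{-1/2}\kappa_{j(\beta)}L^2s).$$
By (8), the sum over $\beta$ is $O(k^{-1/2}L^3h^2)$.

In both cases (9) is $O(k^{-1/2}(h_0^4+L^4h^2))$, and substituting (3) gives the claim. $\square$

## 5 Lower Bounds

Both lower bounds use bumps in $2k$ orthogonal directions, arranged so that every inner product between two of the directions can be read off from a few distances. The contradiction comes from the following standard fact; arguments of this kind appear in [Alo03, LN16].

**Lemma 5.1.** *For any $y_1,\ldots,y_{2k}\in\mathbb R^k$, some $i$ and $j$ have $|\langle y_i,y_j\rangle-\delta_{ij}|\ge1/(2\sqrt k)$.*

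*Proof.* The matrix with entries $\langle y_i,y_j\rangle-\delta_{ij}$ has the eigenvalue $-1$ with multiplicity at least $k$. So the squares of its $4k^2$ entries sum to at least $k$. $\square$

### 5.1 A Large Torus of Small Diameter

The bumps are placed on a torus with large volume, bounded diameter, and many flat patches.

**Lemma 5.2.** *For each integer $n\ge6$ there is a smooth map $\Gamma$ from $\mathbb T:=(\mathbb R/n\mathbb Z)^d$ to $\mathbb R^{nd}$, affine on each of $n^d$ disjoint cubes of side $1/2$, with the following property. Suppose $B:\mathbb T\to\mathbb R^{2k}$ is smooth, and $B$, $DB$, and $D^2B$ have norm $O(1)$. Then $\Phi:=(\Gamma,B)$ embeds $\mathbb T$ as a manifold of diameter $O(1)$ and size $O(n^d)$.*

*Proof.* Let $\zeta$ be the convolution of $\max\{0,1-|t|\}$ with a fixed smooth even probability density supported in $[-1/4,1/4]$. Then $\zeta\ge0$, it vanishes outside $(-5/4,5/4)$, and
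$$\sum_{i\in\mathbb Z}\zeta(t-i)=1,\qquad\sum_{i\in\mathbb Z}i\,\zeta(t-i)=t .$$
With $b_0,\ldots,b_{n-1}$ an orthonormal basis of $\mathbb R^n$, let $\gamma(t):=\sum_{i\in\mathbb Z}\zeta(t-i)\,b_{i\bmod n}$. This is a closed polygon with rounded corners. It is affine on each interval $[i+1/4,i+3/4]$, and it is bounded together with its first two derivatives.

Suppose $s$ and $t$ are at distance at least 3 in $\mathbb R/n\mathbb Z$. Then $\gamma(s)$ and $\gamma(t)$ have disjoint supports, and each has norm at least $1/\sqrt3$. Suppose instead that $|s-t|<3$. Then the integers $i$ that contribute to $\gamma(s)$ or $\gamma(t)$ lie among six consecutive ones, which are distinct modulo $n$. The linear functional sending $b_{i\bmod n}$ to $i-s$ for these $i$, and the other basis vectors to zero, has norm $O(1)$. It sends $\gamma(t)-\gamma(s)$ to $t-s$.

Let $\Gamma(x):=(\gamma(x_1),\ldots,\gamma(x_d))$, and write $\delta(x,y)$ for the smaller of 1 and the distance in $\mathbb T$. The two cases above give $\|\Phi(x)-\Phi(y)\|=\Omega(\delta(x,y))$, so $\Phi$ is a smooth embedding. Its image has diameter $O(1)$ and volume $O(n^d)$. By Taylor's theorem and the diameter bound, $\Phi(x)-\Phi(y)$ is within $O(\delta(x,y)^2)$ of the tangent subspace at $\Phi(y)$. By (1), the reach is $\Omega(1)$. $\square$

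### 5.2 Bumps at One and Two Scales

Fix a smooth function $\varphi$ supported in the interior of $[0,1]^d$ and equal to one at the center. Choose it so that $\partial_1\varphi=1$ on one small subcube and $\partial_1\varphi=-1$ on another of the same size. For a cube $Q=z+[0,\ell]^d$ with $\ell\le1$, put
$$\varphi_Q(x):=\ell^2\varphi((x-z)/\ell).$$
This function and its first two derivatives are $O(1)$. Also $\partial_1\varphi_Q=\pm\ell$ on two subcubes $Q^\pm$ of side $\Theta(\ell)$.

*Proof of Theorem 1.5.* Each map $B$ below is a sum of functions $\varphi_Q$ times unit vectors, at most two of which are nonzero at any point. So Lemma 5.2 applies, and bounds the size by $C_2n^d$ for some $C_2=C_2(d)\ge1$. Take $V_0:=6^dC_2$ and $n:=\lfloor(V/C_2)^{1/d}\rfloor$. Then the size is at most $V$, and $n^d=\Omega(V)$.

Subdivide the flat patches to obtain cubes $Q_1,\ldots,Q_{2k}$ with disjoint interiors and common side $\ell=\Theta(\sigma^{1/d})$. The map $\Gamma$ is affine on each. Let $e_1,\ldots,e_{2k}$ be the coordinate vectors of the last factor $\mathbb R^{2k}$. We may assume $\epsilon\le1$.

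(a) Let $B:=\sum_i\varphi_{Q_i}e_i$ and $\mathcal M_1:=\Phi(\mathbb T)$. Let $a_i$ be the image of the center of $Q_i$, and let $a_i'$ and $a_i''$ be the images of two opposite corners. Then
$$a_i-(a_i'+a_i'')/2=\ell^2e_i .$$
Given a map $f$ that $\epsilon$-embeds $\mathcal M_1$, define $y_i\in\mathbb R^k$ by $f(a_i)-(f(a_i')+f(a_i''))/2=\ell^2y_i$.

For coefficients with $\sum_p\lambda_p=\sum_q\lambda'_q=0$, there is the identity
$$\Big\langle\sum_p\lambda_pp,\ \sum_q\lambda'_qq\Big\rangle=-\frac12\sum_{p,q}\lambda_p\lambda'_q\|p-q\|^2 .$$
Since the diameter is $O(1)$, the map $f$ changes each squared distance by $O(\epsilon)$. Therefore $\ell^4|\langle y_i,y_j\rangle-\delta_{ij}|=O(\epsilon)$ for all $i$ and $j$. Lemma 5.1 gives $\epsilon=\Omega(\ell^4/\sqrt k)$, as claimed.

(b) In each $Q_i^\pm$ choose cubes $Q_{i,1}^\pm,\ldots,Q_{i,2k}^\pm$ with disjoint interiors and common side $\ell'=\Theta(\ell k^{-1/d})$. Let
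$$B:=\sum_i\varphi_{Q_i}e_i+\sum_{i,j}\big(\varphi_{Q_{i,j}^+}+\varphi_{Q_{i,j}^-}\big)e_j$$
and $\mathcal M_2:=\Phi(\mathbb T)$. Thus both slopes of each large bump carry small bumps in all $2k$ directions.

Let $w_i$ be the constant value of $(\partial_1\Gamma,0)$ on $Q_i$. For all $i,j$ and all signs $s,s'\in\{1,-1\}$, the vector
$$v_{ss'}:=w_i+s\,\ell e_i+s'\ell'e_j$$
is a value of $\partial_1\Phi$. It is therefore tangent to $\mathcal M_2$, and it has norm $O(1)$. If $\mathbf P$ $\epsilon$-isometrizes the tangent vectors, its error form satisfies
$$8\ell\ell'\,G(e_i,e_j)=\sum_{s,s'}ss'\,G(v_{ss'},v_{ss'})=O(\epsilon).$$
Lemma 5.1 with $y_i:=\mathbf Pe_i$ gives $\epsilon=\Omega(\ell\ell'/\sqrt k)=\Omega(k^{-1/2}(\sigma^2/k)^{1/d})$. $\square$

### 5.3 The Worst-Case Dimensions

*Proof of Theorem 1.3.* The values $K_1$ and $K_2$ solve
$$K_1^{-1/2}(V^2/K_1^3)^{1/d}=\epsilon,\qquad K_2^{-1/2}(V/K_2)^{4/d}=\epsilon .$$
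The hypothesis $\epsilon\le V^{-1/2}$ gives $V\le K_2\le\epsilon^{-2}$.

For the upper bounds, use $A=O(V)$ in Theorem 1.4(b), and take $k$ to be a large constant times $K_1+K_2$. In Theorem 1.4(c), take $k$ to be a large constant times
$$K_2\big(1+V^{-2}\log^{4d+4}(1/\epsilon)\big)^{2/(d+8)},$$
so that $\log k=O(\log(1/\epsilon))$. The last factor is $O(\log^8(1/\epsilon))$, and is $O(1)$ when $V\ge\log^{2d+2}(1/\epsilon)$.

For the lower bounds, let $k\le K_2$. Then $\sigma\ge V/K_2$, so by Theorem 1.5(a) every map from $\mathcal M_1$ to $\mathbb R^k$ has distortion $\Omega(\epsilon\sqrt{K_2/k})$. Hence $k_{\rm lin}\ge k_{\rm any}=\Omega(K_2)$.

If $K_1\le K_2$, nothing more is needed. Otherwise $K_1\ge V$, and $\sigma\ge V/K_1$ for $k\le K_1$. A linear map that embeds a manifold with a given distortion isometrizes its tangent vectors with the same distortion, by taking limits. So by Theorem 1.5(b), every linear map from $\mathcal M_2$ to $\mathbb R^k$ has distortion $\Omega(\epsilon\sqrt{K_1/k})$. Hence $k_{\rm lin}=\Omega(K_1)$. $\square$

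## 6 Concluding Remarks

The bounds for arbitrary maps leave a polylogarithmic gap when $V<\log^{2d+2}(1/\epsilon)$. The logarithms arise because, after the correction of §4.6, many pairs of scales contribute errors of the same order. It is not clear whether they are necessary. The dependence of the constants on $d$ has not been tracked, and no running time is claimed for the construction.

If only geodesic distances matter, the gap between linear and nonlinear maps is wider. By Theorem 1.5(b), linear maps that preserve path lengths still need $\Omega(\epsilon^{-2d/(d+6)})$ dimensions in the worst case. Verma [Ver13] gave nonlinear maps, modeled on Nash's construction, whose target dimension does not depend on $\epsilon$.

Finally, the exponents here are those for a bound on reach, which controls two derivatives. The small bumps of Section 5 have large third derivatives. It would be interesting to know the rates under bounds on higher derivatives, and whether linear and nonlinear maps remain separated there.
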